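\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,xspace}

\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\SH}{S\&H\xspace}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{clm}{Claim}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}

\title{On stochastic sample-and-hold stabilization\\ without smooth Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stabilization in mean of It\^o systems whose control is updated only at sampling instants.
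Osinenko and Yaremenko gave a sufficient condition that requires a stabilizing policy and a smooth Lyapunov function with restricted derivatives.
We give necessary and sufficient conditions.
If the coefficients are globally Lipschitz and of linear growth, uniformly in the control, three properties are equivalent for each $p\ge1$.
The first is that some adapted control keeps the integral of the $p$th moment over $[0,T]$ of order $\nrm{x_0}^p+T$.
The second is the existence of a lower semicontinuous viscosity control Lyapunov function with growth and decay of order $p$.
The third is that a single Markov policy drives the $p$th moment exponentially to a bounded level, from all initial states and under all sufficiently fine sampling schedules.
The noise may be degenerate and may depend on the control.
If the Lipschitz constants are allowed to grow, however slowly, every fixed sampling period may fail.
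For locally Lipschitz systems under a monotone condition, a continuous control Lyapunov function of order two still gives stabilization with state-dependent holding times.
\end{abstract}

\section{Introduction}\label{sec:intro}

A digital controller holds each action until the next measurement arrives.
For deterministic systems this costs little: Clarke et al. \cite{CLSS} proved that every asymptotically controllable system is stabilized by a feedback applied in the sample-and-hold (\SH) mode.
Their proof uses a non-smooth control Lyapunov function (CLF), since a smooth one need not exist.
Rifford \cite{Rifford} showed that the CLF can be taken semiconcave, and Gr\"une \cite{Gruene} characterized stabilizability at a fixed sampling rate for homogeneous systems.
We consider the corresponding questions for
\begin{equation}\label{eqn:sys}
\diff X_t=f(X_t,U_t)\diff t+\sigma(X_t,U_t)\diff W_t,\quad X_0=x_0,
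\end{equation}
with state in $\R^n$, control in a nonempty Borel set $\U\subseteq\R^m$, and a standard $d$-dimensional Brownian motion $W$.
Two difficulties are specific to this setting.
The state may leave any ball within one sampling interval, and the generator involves second derivatives, which a general CLF does not have.

Osinenko and Yaremenko \cite[Theorem~1]{OY} stated that a bounded Markov policy remains practically stabilizing in mean under fast periodic sampling, provided that it comes with a $\mathcal C^2$ Lyapunov function of quadratic growth.
They impose a growth condition that involves, among other quantities, the Lipschitz constant of the Hessian.
They also point out that their theorem does not readily extend to general CLFs.
In \cite{OYM}, non-smooth CLFs are treated for bounded noise, while the result for Brownian noise remains that of \cite{OY}.
Viscosity CLFs are known to give open-loop stabilizability of diffusions \cite{Cesaroni,BC}, and Bardi and Cesaroni \cite{BC} single out feedback design from such functions as a harder problem.

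Another line of work, started by Mao \cite{Mao}, samples a given regular feedback.
Recently, Sun et al. \cite{Sun} obtained exponential stability with high probability for locally Lipschitz coefficients and feedback, with noise vanishing at the origin and a sampling period that depends on the initial state.
Cheng and Chen \cite{CC} gave a necessary and sufficient condition for sampled linear systems with control-linear noise.
We know of no earlier characterization of \SH stabilizability in mean for nonlinear systems \eqref{eqn:sys}.

\textbf{Contribution.}
Part (A) of Theorem \ref{thm:main} extends the theorem of \cite{OY} to Lyapunov functions that are minima of smooth ones.
It also strengthens the conclusion: the estimate is global and exponential, the sampling instants may be stopping times, and the residual radius is smaller (Corollary \ref{crl:OY}).
Parts (B) and (C) are the main result.
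For globally Lipschitz systems, a Lyapunov function of this kind and a matching policy exist whenever the system is controllable in mean (Definition \ref{dfn:ctrl}) or has a lower semicontinuous CLF (Definition \ref{dfn:clf}).
The sufficient condition of part (A) is therefore also necessary for stabilizability.
In these two parts the policy is constructed, not prescribed, and the bound on the sampling step is not explicit.
Section \ref{sec:gen} shows that the Lipschitz condition is sharp for fixed sampling periods and treats locally Lipschitz systems by state-dependent sampling.

The proof adapts several known devices.
These are the clock-dependent Lyapunov functions of \cite{NTC}, Krylov's shaking of coefficients \cite{Krylov}, the componentwise smoothing of switching systems in \cite{BJ}, and the convergence argument for value iteration in \cite{LR}.
Here the shaking is done by affine maps, which makes the estimates uniform over the whole state space.

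\textbf{Notation}: $\nrm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\ball_R$ is the closed ball of radius $R$ about the origin.
Gradients are row vectors, and $a\lor b:=\max\{a,b\}$.
The letter $C$ denotes constants that may change from line to line.

\textbf{Abbreviations}: \SH for sample-and-hold, CLF for control Lyapunov function.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ and $\sigma$ are Borel, and on bounded subsets of $\R^n\times\U$ they are bounded and Lipschitz in $x$.
We call \eqref{eqn:sys} \emph{globally Lipschitz} if, for some $K$ and all $x,y,u$,
\begin{equation}\label{eqn:lip}
\begin{aligned}
&\nrm{f(x,u)-f(y,u)}+\nrm{\sigma(x,u)-\sigma(y,u)}\\
&\hspace{42mm}\le K\nrm{x-y},\\
&\nrm{f(0,u)}+\nrm{\sigma(0,u)}\le K.
\end{aligned}
\end{equation}
The generator for a fixed action $u$ is
\[
\A^uF=\nabla F\,f(\cdot,u)+\tfrac12\operatorname{tr}\big(\sigma(\cdot,u)^\top\nabla^2F\,\sigma(\cdot,u)\big).
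\]
We fix an order $p\ge1$ and write
\begin{gather*}
\jb{x}:=(1+\nrm{x}^2)^{1/2},\qquad \omega(x):=\jb{x}^p,\\
w(x,y):=(1+\nrm{x}^2+\nrm{y}^2)^{1/2},\\
\Delta(x,y):=\nrm{x-y}\,w(x,y)^{p-1}.
\end{gather*}

A \emph{Markov policy} is a Borel map $\mu:\R^n\to\U$.
A \emph{schedule} is a sequence of stopping times $0=t_0<t_1<\dots$ that do not accumulate while the trajectory stays bounded.
Its \emph{step} is at most $\delta$ if $t_{k+1}-t_k\le\delta$ for all $k$.
The \SH mode is
\begin{equation}\label{eqn:SH}
U_t=\mu(X_{t_k}),\qquad t\in[t_k,t_{k+1}).
\end{equation}
It determines a unique trajectory up to a possible explosion time.
Every moment bound below includes the assertion that no explosion occurs.

\begin{dfn}[\SH stabilization in mean]\label{dfn:stab}
A Markov policy stabilizes \eqref{eqn:sys} in $p$th mean up to the radius $r$ if there are $\bar\delta,M',\lambda'>0$ such that
\[
\E{\nrm{X_t}^p}\le M'e^{-\lambda't}\nrm{x_0}^p+r^p
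\]
in the mode \eqref{eqn:SH}, for all $t\ge0$, all $x_0$ and all schedules with step at most $\bar\delta$.
\end{dfn}

\begin{rem}\label{rem:stab}
By Jensen's inequality, for any $r'>r$ the mean $\E{\nrm{X_t}}$ stays below $r'$ after a time logarithmic in $\jb{x_0}$.
By Markov's inequality, the state is bounded in probability uniformly in time.
These are the two properties required in \cite{OY}, where $\bar\delta$ may depend on the starting ball.
\end{rem}

\begin{dfn}[Controllability in mean]\label{dfn:ctrl}
The system is controllable in $p$th mean if there are $M\ge1$ and $\rho_0\ge0$ with the following property.
For each $x_0$, some progressively measurable control, on some filtered probability space with a Brownian motion, achieves
\begin{equation}\label{eqn:ctrl}
\int_0^T\E{\nrm{X_t}^p}\diff t\le M\nrm{x_0}^p+\rho_0^p\,T,\quad T\ge0.
\end{equation}
\end{dfn}

Such a control may use the entire past and may switch arbitrarily fast.

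The next two definitions involve \emph{constants} $\bar\alpha_1,\bar\alpha_2,\bar\alpha_3>0$ and $\bar\alpha_0,\bar\Sigma\ge0$, and the bounds
\begin{equation}\label{eqn:bounds}
\bar\alpha_1\nrm{x}^p\le L(x)\le\bar\alpha_0+\bar\alpha_2\nrm{x}^p.
\end{equation}
The associated rate, level and radius are
\begin{equation}\label{eqn:rho}
\lambda:=\frac{\bar\alpha_3}{\bar\alpha_2},\quad v:=\bar\alpha_0+\frac{\bar\Sigma}{\lambda},\quad \rho:=\Big(\frac{v}{\bar\alpha_1}\Big)^{1/p}.
\end{equation}

\begin{dfn}[CLF]\label{dfn:clf}
A lower semicontinuous function $L$ satisfying \eqref{eqn:bounds} is a CLF of order $p$ if
\begin{equation}\label{eqn:clf}
\inf_{u\in\U}\A^u\psi(x)\le-\bar\alpha_3\nrm{x}^p+\bar\Sigma
\end{equation}
whenever $\psi\in\mathcal C^2$ and $L-\psi$ has a local minimum at $x$.
\end{dfn}

\begin{dfn}[Lyapunov pair]\label{dfn:pair}
Let $L=\min_iL_i$ satisfy \eqref{eqn:bounds}, where the $L_i$ are finitely or countably many $\mathcal C^2$ functions.
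Let $i(x)$ be a Borel choice of an index attaining the minimum, and let $\mu$ be a Markov policy.
We call $(L,\mu)$ a Lyapunov pair of order $p$ if there is $K'$ such that, for all $x,y$, with $i=i(x)$ and $u=\mu(x)$,
\begin{gather}
\A^uL_i(x)\le-\bar\alpha_3\nrm{x}^p+\bar\Sigma,\label{eqn:decay}\\
\begin{aligned}
\nrm{f(y,u)}+\nrm{\sigma(y,u)}&\le K'w(x,y),\\
L_i(y)-L_i(x)&\le K'\Delta(x,y),\\
\A^uL_i(y)-\A^uL_i(x)&\le K'\Delta(x,y).
\end{aligned}\label{eqn:reg}
\end{gather}
\end{dfn}

\begin{rem}\label{rem:pair-clf}
The function $L$ of a Lyapunov pair is a CLF with the same constants.
It is continuous, since $L(y)-L(x)\le K'\Delta(x,y)$ for all $x,y$.
If $L-\psi$ has a local minimum at $x$, then so does $L_{i(x)}-\psi$, and hence $\A^u\psi(x)\le\A^uL_{i(x)}(x)$.
\end{rem}

\section{Main theorem}\label{sec:main}

\begin{thm}[Characterization of \SH stabilizability]\label{thm:main}
Let $p\ge1$.

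(A) Let $(L,\mu)$ be a Lyapunov pair of order $p$.
There are $C_0,\bar\delta>0$ with $C_0\bar\delta^{1/2}<\lambda$ such that, for every $\delta\le\bar\delta$, every schedule with step at most $\delta$, every $x_0$ and every $t\ge0$,
\begin{equation}\label{eqn:main}
\E{\nrm{X_t}^p}\le\frac{\bar\alpha_2}{\bar\alpha_1}e^{-(\lambda-C_0\sqrt\delta)t}\nrm{x_0}^p+\rho^p+C_0\sqrt\delta.
\end{equation}

(B) If \eqref{eqn:sys} is globally Lipschitz, the following are equivalent:
\begin{enumerate}
\item[(i)] the system is controllable in $p$th mean;
\item[(ii)] it has a CLF of order $p$;
\item[(iii)] it has a Lyapunov pair of order $p$;
\item[(iv)] some Markov policy stabilizes it in $p$th mean up to some radius $r$.
\end{enumerate}

(C) Let \eqref{eqn:sys} be globally Lipschitz.
Under (ii), the constants of the pair can be taken arbitrarily close to those of the CLF.
Thus (iv) holds with any $M'>\bar\alpha_2/\bar\alpha_1$, $0<\lambda'<\lambda$ and $r>\rho$.
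Under (i), property (iv) holds with any $r>C(\rho_0+\rho_0^{p/(p+1)})$, where $C$ depends only on $M,K,p$ and the dimensions.
In both cases the policy depends on the chosen tolerances and takes finitely many values on each bounded set.
\end{thm}

\begin{proof}
The first part below proves (A).
The next three construct smooth functions from a discounted control problem.
The last two turn these functions into a Lyapunov pair.

\textbf{\SH analysis.}
Fix $x$, and let $i=i(x)$, $u=\mu(x)$.
By \eqref{eqn:bounds} and \eqref{eqn:decay}, $(\A^u+\lambda)L_i(x)\le\lambda v$.
Hence, by \eqref{eqn:reg},
\begin{equation}\label{eqn:frozen}
(\A^u+\lambda)L_i(y)\le\lambda v+C\Delta(x,y).
\end{equation}
Put $D(x,y):=\nrm{x-y}^2w(x,y)^{p-2}$, and let $\A^u$ act on $y$.
Then
\begin{equation}\label{eqn:D}
\begin{gathered}
\Delta^2=Dw^p,\qquad(\A^u+\lambda)D\le Cw^p,\\
w^p\le6^{p/2}\omega(y)+4D.
\end{gathered}
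\end{equation}
The second relation follows from \eqref{eqn:reg} and $\nrm{\nabla_y^jD}\le Cw^{p-j}$, $j\le2$.
For the third, note that $w^2\le3\jb{y}^2+2\nrm{x-y}^2$.
So either $\nrm{x-y}\ge w/2$, or $w^2\le6\jb{y}^2$.

For $t\in[t_k,t_{k+1})$, with $x=X_{t_k}$, define
\[
Z_t:=L_{i(x)}(X_t)+\frac{\delta-(t-t_k)}{\sqrt\delta}\,D(x,X_t).
\]
We have $Z_t\ge L(X_t)$, with equality at the sampling instants.
Therefore $Z$ can only jump downwards.
Let $b_t$ be its It\^o drift between the instants.
By \eqref{eqn:frozen}, \eqref{eqn:D} and Young's inequality, for small $\delta$,
\begin{align*}
b_t+\lambda Z_t&\le\lambda v+C\Delta-\delta^{-1/2}D+C\sqrt\delta\,w^p\\
&\le\lambda v-\tfrac12\delta^{-1/2}D+C\sqrt\delta\,w^p\\
&\le\lambda v+C\sqrt\delta\,\omega(X_t)\\
&\le\lambda v+C_1\sqrt\delta\,(1+Z_t).
\end{align*}
The constants do not depend on $x_0$, $\delta$ or the schedule.

Choose $\bar\delta$ so that also $\lambda_\delta:=\lambda-C_1\sqrt\delta\ge\lambda/2$, and put $v_\delta:=(\lambda v+C_1\sqrt\delta)/\lambda_\delta$.
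Stop $e^{\lambda_\delta t}(Z_t-v_\delta)$ when $X$ exits $\ball_R$.
The stopped process is a local supermartingale that is bounded below on bounded time intervals, hence a supermartingale.
Since $Z\ge\bar\alpha_1R^p$ at the exit, the probability of exiting before a given time tends to zero as $R\to\infty$.
Fatou's lemma now gives
\[
\E{Z_t}\le e^{-\lambda_\delta t}(L(x_0)-v_\delta)+v_\delta.
\]
As $\bar\alpha_0\le v_\delta\le v+C\sqrt\delta$, this proves (A), after decreasing $\bar\delta$ if necessary.

\textbf{Settings.}
From now on assume \eqref{eqn:lip}.
We use the weighted norms
\begin{gather*}
|F|_0:=\sup\frac{|F|}{\omega},\qquad
|F|_3:=\max_{0\le j\le3}\sup_x\frac{\nrm{\nabla^jF(x)}}{\jb{x}^{p-j}},\\
|F|_1:=|F|_0\lor\sup_{x\ne y}\frac{|F(x)-F(y)|}{\Delta(x,y)},
\end{gather*}
where $|F|_3<\infty$ includes $F\in\mathcal C^3$.
A \emph{$K$-field} is a pair $a=(f^a,\sigma^a)$ of functions of $x$ that satisfy \eqref{eqn:lip}.
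Let $\A^a$ be its generator, $Y^{a,x}$ its diffusion started at $x$, and
\[
R^a_\beta F(x):=\int_0^\infty e^{-\beta t}\,\E{F(Y^{a,x}_t)}\diff t
\]
its resolvent.
If $|F|_3\le1$, then $F$ and $\A^aF$ have local Lipschitz constants at most $C\jb{x}^{p-1}$.
Since $p\ge1$, it follows that
\begin{equation}\label{eqn:AF}
|F|_1+|\A^aF|_1\le C|F|_3.
\end{equation}

Let $0\le\eta\le1$, and let $a,a'$ be $3K$-fields with
\begin{equation}\label{eqn:close}
\nrm{f^a(z)-f^{a'}(z)}+\nrm{\sigma^a(z)-\sigma^{a'}(z)}\le5K\eta\jb{z}.
\end{equation}
Drive $Y^{a,x}$ and $Y^{a',y}$ by the same Brownian motion.
Put $Q(x,y):=\nrm{x-y}^2+\eta^2w(x,y)^2$ and $\Delta_\eta:=Q^{1/2}w^{p-1}$.
The coefficients of the two processes differ by at most $8KQ^{1/2}$.
So, along the pair of processes, the drift and diffusion coefficients of $Q$ are bounded by $CQ$, and those of $w^2$ by $Cw^2$.
For $\eta>0$, It\^o's formula gives
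\begin{equation}\label{eqn:coupling}
\mathbb E\big[\Delta_\eta(Y^{a,x}_t,Y^{a',y}_t)\big]\le e^{ct}\Delta_\eta(x,y),
\end{equation}
with $c$ depending only on $K,p$ and the dimensions.
The case $\eta=0$ follows by passing to the limit.
Increase $c$ so that $\A^a\jb{x}^q\le c\jb{x}^q$ for $q\in\{p,p+1\}$ and all $3K$-fields.
Below, always $\beta\ge c+1$.

\textbf{Switching at Poisson instants.}
Let $\mathcal F$ be a nonempty family of $3K$-fields, let $|\phi|_1\le N$, and let $\kappa>0$.
By the estimates above, $R^a_{\beta+\kappa}$ has norm at most $1/(\kappa+1)$ for both $|\cdot|_0$ and $|\cdot|_1$.
So the monotone map
\[
TV:=\inf_{a\in\mathcal F}R^a_{\beta+\kappa}(\phi+\kappa V)
\]
is a contraction for $|\cdot|_0$ and preserves the complete set $\{|V|_1\le N\}$.
Let $V_\kappa$ be its fixed point.
One may think of $V_\kappa$ as the optimal discounted cost when the field can be changed at the jumps of a Poisson process of rate $\kappa$.
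Only the equation $V_\kappa=TV_\kappa$ is used.

Call $\psi$ a \emph{subsolution} if $|\psi|_3<\infty$ and $\beta\psi-\A^a\psi\le\phi$ for all $a\in\mathcal F$.

\begin{clm}\label{clm:sub}
Let $\mathcal F$ consist of $K$-fields.
Every subsolution satisfies $\psi\le V_\kappa$.
For each $\gamma>0$ there are $\kappa_0$ and $N'$ such that, for every $\kappa\ge\kappa_0$, some subsolution satisfies
\[
\psi\ge V_\kappa-\gamma\omega,\qquad|\psi|_3\le N'.
\]
The numbers $\kappa_0,N'$ depend only on $\gamma,\beta,N,K,p$ and the dimensions.
\end{clm}

To prove this, we use Dynkin's formula
\begin{equation}\label{eqn:dynkin}
F=R^a_{\beta+\kappa}\big((\beta+\kappa)F-\A^aF\big),\quad|F|_3<\infty.
\end{equation}
For a subsolution it gives $\psi\le T\psi$, and iterating $T$ gives $\psi\le V_\kappa$.

For the second assertion, take $0<\eta\le1/2$ and write $\hat x:=(1,x^\top)^\top$.
For $E\in\R^{n\times(n+1)}$ with $\nrm{E}\le\eta$, let $g_E(x):=x+E\hat x$, and let $G$ be the linear part of $g_E$.
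The operator norms of $G$ and $G^{-1}$ are at most $3/2$ and $2$, and $\nrm{g_E^{-1}(z)-z}\le2\eta\jb{z}$.
For $a\in\mathcal F$, the process $g_E(Y^{a,x})$ is the diffusion of the field
\[
a_E:=\big(Gf^a\circ g_E^{-1},\ G\sigma^a\circ g_E^{-1}\big).
\]
By these bounds, $a_E$ is a $3K$-field and \eqref{eqn:close} holds with $a'=a_E$.

Let $\tilde T$ and $\tilde V$ be the map and the fixed point for the family of all $a_E$.
Suppose that $V(x)-V'(y)\le N\Delta_\eta(x,y)$ for all $x,y$.
Pairing each $a_E$ with $a$ and using \eqref{eqn:coupling}, we obtain the same bound for $TV(x)-\tilde TV'(y)$.
Iterating from $V=V'=0$ and then setting $y=x$ yields
\begin{equation}\label{eqn:shake}
\tilde V\ge V_\kappa-CN\eta\,\omega.
\end{equation}
Moreover, $\tilde V\le R^{a_E}_{\beta+\kappa}(\phi+\kappa\tilde V)$.
Evaluated at $g_E(x)$, this reads
\begin{equation}\label{eqn:conj}
\tilde V\circ g_E\le R^a_{\beta+\kappa}\big(\phi\circ g_E+\kappa\tilde V\circ g_E\big).
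\end{equation}

Let $\mathcal MF$ be the average of $F\circ g_E$ against a smooth radial probability density supported in $\{\nrm{E}\le\eta\}$.
By rotation invariance, $E\hat x$ has the law of $\jb{x}$ times the first column of $E$.
That column has a smooth density $\varrho$ supported in $\ball_\eta$, so
\[
\mathcal MF(x)=\int F(y)\,\jb{x}^{-n}\varrho\Big(\frac{y-x}{\jb{x}}\Big)\diff y.
\]
On the support of the kernel, $\nrm{y-x}\le\eta\jb{x}$, and its $j$th derivative in $x$ is bounded by $C_\eta\jb{x}^{-n-j}$.
Hence
\begin{equation}\label{eqn:moll}
|\mathcal MF|_3\le C_\eta|F|_0,\qquad|\mathcal MF-F|_0\le C\eta|F|_1.
\end{equation}

Put $\psi_0:=\mathcal M\tilde V$.
Average \eqref{eqn:conj} over $E$ and subtract \eqref{eqn:dynkin} for $F=\psi_0$.
This gives
\[
R^a_{\beta+\kappa}H\ge0,\qquad H:=\A^a\psi_0-\beta\psi_0+\mathcal M\phi.
\]
By \eqref{eqn:AF} and \eqref{eqn:moll}, $|H|_1\le C_{\eta,\beta}N$, uniformly in $a$ and $\kappa$.
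The usual moment bounds and the Cauchy--Schwarz inequality give $\E{\Delta(x,Y_t^{a,x})}\le C\sqrt t\,e^{Ct}\omega(x)$.
So, for large $\kappa$,
\[
\big|(\beta+\kappa)R^a_{\beta+\kappa}H-H\big|_0\le C\kappa^{-1/2}|H|_1.
\]
It follows that $\beta\psi_0-\A^a\psi_0\le\phi+\eps\omega$ for all $a\in\mathcal F$, where
\[
\eps:=CN\eta+C_{\eta,\beta}N\kappa^{-1/2}.
\]
Since $\beta\omega-\A^a\omega\ge\omega$, the function $\psi:=\psi_0-\eps\omega$ is a subsolution.
By \eqref{eqn:shake} and \eqref{eqn:moll}, $\psi\ge V_\kappa-(CN\eta+\eps)\omega$.
Choosing first $\eta$ and then $\kappa_0$ proves Claim \ref{clm:sub}.

Now take $\mathcal F=\{(f(\cdot,u),\sigma(\cdot,u)):u\in\U\}$, and let $\Sop\phi$ be the pointwise supremum of all subsolutions.
The operator $\Sop$ is monotone and positively homogeneous.
By Claim \ref{clm:sub}, $\Sop\phi\le V_\kappa$, and $\Sop\phi$ is the limit in $|\cdot|_0$ both of $V_\kappa$ and of a sequence of subsolutions.
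In particular, $|\Sop\phi|_1\le|\phi|_1$.
We need two upper bounds for it.

First, along any controlled trajectory,
\begin{equation}\label{eqn:cmp-ctrl}
\E{\Sop\phi(X_s)}\le\int_s^\infty e^{-\beta(t-s)}\E{\phi(X_t)}\diff t.
\end{equation}
For a subsolution in place of $\Sop\phi$, this follows from It\^o's formula and $\E{\omega(X_t)}\le e^{ct}\omega(x_0)$.
The inequality passes to the limit.

Second, let $F\ge0$ be finite and lower semicontinuous, and suppose that
\begin{equation}\label{eqn:cmp-visc}
\inf_{u\in\U}\A^u\psi(x)\le\beta F(x)-\phi(x)
\end{equation}
whenever $\psi\in\mathcal C^2$ and $F-\psi$ has a local minimum at $x$.
Then $\Sop\phi\le F$.
Indeed, for a subsolution $\psi$ put $\psi_\eps:=\psi-\eps\jb{x}^{p+1}$.
We still have $\beta\psi_\eps-\A^u\psi_\eps\le\phi$ for all $u$, and $F-\psi_\eps$ attains a global minimum.
By \eqref{eqn:cmp-visc}, this minimum is nonnegative.
It remains to let $\eps\to0$.

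\textbf{Smooth pieces.}
We next approximate $\Sop\phi$ from above, smoothing for one action at a time.

\begin{clm}\label{clm:pieces}
Let $|\phi|_1<\infty$ and $\gamma>0$.
There are countably many actions $u_i$ and functions $P_i$, with $\sup_i|P_i|_3<\infty$, such that $P:=\min_iP_i$ exists, only finitely many indices attain the minimum on each bounded set, and
\begin{gather*}
\Sop\phi\le P\le\Sop\phi+\gamma\omega,\\
\A^{u_i}P_i\le\beta\Sop\phi-\phi+\gamma\omega\quad\text{on }\{P_i=P\}.
\end{gather*}
\end{clm}

To see this, fix $\kappa$ with $V_\kappa\le\Sop\phi+\frac{\gamma}{2\beta}\omega$.
Put $V^u:=R^u_{\beta+\kappa}(\phi+\kappa V_\kappa)$, so that $V_\kappa=\inf_uV^u$, and let $\eps>0$.
Apply Claim \ref{clm:sub} to the single field of the action $u$, with $\beta+\kappa$ in place of $\beta$ and $-\phi-\kappa V_\kappa$ in place of $\phi$.
By the resolvent identity, the fixed point in that claim equals $-V^u$ for every switching rate.
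After changing signs, we obtain functions $F_u$ with $\sup_u|F_u|_3<\infty$ and
\begin{gather*}
V^u\le F_u\le V^u+\tfrac\eps2\omega,\\
\A^uF_u\le(\beta+\kappa)F_u-\phi-\kappa V_\kappa.
\end{gather*}

For each $z\in\R^n$ choose $u_z$ with $F_{u_z}(z)<V_\kappa(z)+\eps\omega(z)$.
Let $\chi$ be smooth and supported in $\ball_{1/2}$, with $0\le\chi\le\chi(0)=1$.
Set
\[
P_z(x):=F_{u_z}(x)+\eps\,\omega(x)\Big(1-\chi\Big(\frac{x-z}{\jb{z}}\Big)\Big).
\]
The added term has $|\cdot|_3$-norm at most $C\eps$, uniformly in $z$.
The open set $O_z:=\{P_z<V_\kappa+\eps\omega\}$ contains $z$ and lies within distance $\jb{z}/2$ of $z$.
Cover each shell $\{j-1\le\nrm{x}\le j\}$, $j\ge1$, by finitely many sets $O_z$ with $z$ in that shell.
The resulting cover is locally finite.
Enumerate the corresponding $(u_z,P_z,O_z)$ as $(u_i,P_i,O_i)$.

At each $x$, the minimum of the $P_i$ is attained, and only by indices with $x\in O_i$.
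Thus $V_\kappa\le P<V_\kappa+\eps\omega$.
On $\{P_i=P\}$ we have $F_{u_i}\le V_\kappa+\eps\omega$, and so
\[
\A^{u_i}P_i\le\beta V_\kappa-\phi+(\beta+\kappa+C)\eps\,\omega.
\]
Taking $(\beta+\kappa+C)\eps\le\gamma/2$ proves Claim \ref{clm:pieces}.

\textbf{Value iteration.}
Assume (i) or (ii).
Under (i), put $\bar\alpha_0=0$, $\bar\alpha_2=M$, $\bar\alpha_3=1$ and $\bar\Sigma=\rho_0^p$.
For $\gamma,\nu\in(0,1]$ let
\[
\ell(x):=\gamma+\bar\alpha_3\nrm{x}^p,\qquad B:=(\gamma+\bar\Sigma)/\nu.
\]
Let $g:=0$ under (i), and $g(x):=B+\bar\alpha_1\nrm{x}^p$ under (ii).
Starting from $J_0:=0$, define
\[
\phi_k:=\ell+(\beta-\nu)(J_k\lor g),\qquad J_{k+1}:=\Sop\phi_k.
\]
These functions are nonnegative and have finite $|\cdot|_1$-norm.
We show that, for all $k$,
\begin{equation}\label{eqn:Jbound}
J_k(x)\lor g(x)\le B+\bar\alpha_0+\bar\alpha_2\nrm{x}^p.
\end{equation}

\textit{Case 1}: (i) holds.
Take a trajectory from $x_0$ that satisfies \eqref{eqn:ctrl}, and put
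\[
I(s):=\int_s^\infty e^{-\nu(t-s)}\E{\ell(X_t)}\diff t.
\]
By Fubini's theorem, $I(0)\le B+M\nrm{x_0}^p$ and
\[
I(s)=\int_s^\infty e^{-\beta(t-s)}\big(\E{\ell(X_t)}+(\beta-\nu)I(t)\big)\diff t.
\]
Induction with \eqref{eqn:cmp-ctrl} gives $\E{J_k(X_s)}\le I(s)$ for all $k$ and $s$.
At $s=0$ this yields \eqref{eqn:Jbound}.

\textit{Case 2}: (ii) holds.
Put $F:=L+B$, so that $F\ge g$.
If $J_k\le F$, then
\[
\beta F-\phi_k\ge\nu F-\ell\ge-\bar\alpha_3\nrm{x}^p+\bar\Sigma.
\]
Hence \eqref{eqn:clf} implies \eqref{eqn:cmp-visc} for $\phi_k$, and $J_{k+1}\le F$.
By induction, \eqref{eqn:Jbound} holds.

In both cases, \eqref{eqn:Jbound} provides $\theta\in(0,1)$ with $\theta\phi_k\le\ell$ for all $k$.
Put $s_k:=1-(1-\theta)^k$.
We claim that $\phi_k\ge s_k\phi_{k+1}$.
This is clear for $k=0$.
If it holds for $k$, then $J_{k+1}\ge s_kJ_{k+2}$.
Since $g\ge0$, we get
\[
\phi_{k+1}\ge(1-s_k)\ell+s_k\phi_{k+2}\ge s_{k+1}\phi_{k+2}.
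\]
Thus $\phi_{k+1}-\phi_k\le(1-\theta)^k\ell/\theta$, and we may fix $k$ with $\phi_{k+1}-\phi_k\le\gamma\omega$.
For this $k$,
\[
\beta J_{k+1}-\phi_k\le\nu J_{k+1}-\ell+\gamma\omega.
\]

Apply Claim \ref{clm:pieces} to $\phi_k$.
Let $i(x)$ be the least index attaining the minimum, and define $\mu(x):=u_{i(x)}$.
This policy is Borel and takes finitely many values on bounded sets.
Conditions \eqref{eqn:reg} hold for the $P_i$ by \eqref{eqn:lip} and \eqref{eqn:AF}.
By \eqref{eqn:Jbound},
\begin{equation}\label{eqn:P}
\begin{aligned}
\Sop\phi_k(x)\le P(x)&\le B+\bar\alpha_0+\bar\alpha_2\nrm{x}^p+\gamma\omega(x),\\
\A^{\mu(x)}P_{i(x)}(x)&\le-(\bar\alpha_3-\nu\bar\alpha_2)\nrm{x}^p\\
&\quad+\bar\Sigma+\nu\bar\alpha_0+2\gamma\omega(x).
\end{aligned}
\end{equation}

\textbf{Lower bounds and conclusion.}
It remains to choose $\beta,\nu,\gamma$ and to bound $P$ from below.
Note that $\omega\le2^p(1+\nrm{x}^p)$.

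\textit{Case 1}: (i) holds.
Take $\beta=c+1$ and $\nu=1/(2M)$.
Let $h$ be smooth and convex, with $h=0$ on $[0,1]$ and $h(s)=s-2$ for $s\ge3$.
For $\tau\in(0,1]$ put $\psi(x):=\tau^ph(\nrm{x}^p/\tau^p)$.
This function is smooth and convex, vanishes on $\ball_\tau$, and lies between $\nrm{x}^p-2\tau^p$ and $\nrm{x}^p$.
By convexity,
\[
-\A^u\psi\le K(1+\nrm{x})\nrm{\nabla\psi}\le2pK\nrm{x}^p/\tau.
\]
Let $c_1:=1/(\beta+2pK)$.
As $\phi_k\ge\nrm{x}^p$, the function $c_1\tau\psi$ is a subsolution for $\phi_k$.
Hence $P+2c_1\tau^{p+1}\ge c_1\tau\nrm{x}^p$.
By \eqref{eqn:P}, $(P+2c_1\tau^{p+1},\mu)$ is a Lyapunov pair for small $\gamma$.
As $\gamma\to0$, the $p$th power of its radius \eqref{eqn:rho} tends to
\[
2\tau^p+4M\rho_0^p/(c_1\tau).
\]
Take $\tau=\min\{1,\rho_0^{p/(p+1)}\}$ if $\rho_0>0$, and $\tau$ arbitrarily small otherwise.
With (A), this gives the assertion of (C) under (i).

\textit{Case 2}: (ii) holds.
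Take $\nu=\gamma$.
By smoothing $g$ near the origin, find $\psi$ with $|\psi|_3<\infty$ and $g-2\gamma\omega\le\psi\le g-\gamma\omega$.
Neither $g$ nor $\psi$ depends on $\beta$.
So we can fix $\beta$, before running the iteration, so large that
\[
\beta\psi-\A^u\psi\le\beta g-\beta\gamma\omega+C|\psi|_3\,\omega\le(\beta-\nu)g
\]
for all $u$.
Then $\psi$ is a subsolution for $\phi_k$, and $P\ge g-2\gamma\omega$.
By \eqref{eqn:P}, $(P-B+2^{p+1}\gamma,\mu)$ is a Lyapunov pair for small $\gamma$.
Its constants tend to those of the CLF as $\gamma\to0$.
With (A), this gives the assertion of (C) under (ii).

We have shown that each of (i) and (ii) implies (iii).
Remark \ref{rem:pair-clf} gives (iii)$\Rightarrow$(ii), and (A) gives (iii)$\Rightarrow$(iv).
Finally, integrating the estimate of Definition \ref{dfn:stab} along a periodic schedule gives (iv)$\Rightarrow$(i).
\end{proof}

We now check that part (A) contains \cite[Theorem~1]{OY}.
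The hypotheses of that theorem are as follows.
The function $L$ is $\mathcal C^2$ and satisfies \eqref{eqn:bounds} with $p=2$ and $\bar\alpha_0=0$.
The policy takes values in a ball of actions, uniformly over which the monotone condition
\begin{equation}\label{eqn:monotone}
x^\top f(x,u)+\tfrac12\nrm{\sigma(x,u)}^2\le K_0(1+\nrm{x}^2)
\end{equation}
holds.
There are $\Sigma>0$ and $\alpha_3,\alpha_4\in\mathcal K_\infty$, with $\alpha_3(\sqrt{\cdot})$ convex and $\alpha_4(\sqrt{\cdot})$ concave, such that
\[
\A^{\mu(x)}L(x)\le-\alpha_3(\nrm{x})+\Sigma,\qquad\bar f^\mu_R\Lambda_R\le\alpha_4(R),
\]
where
\begin{align*}
\Lambda_R:={}&\Lip_R(\nabla L)\bar f^\mu_R+b_R\Lip_R(f)\\
&+\bar\sigma_Rb'_R\Lip_R(\sigma)+\tfrac12(\bar\sigma^\mu_R)^2\Lip_R(\nabla^2L).
\end{align*}
Here $\bar f^\mu_R$, $\bar\sigma^\mu_R$, $b_R$, $b'_R$ are the suprema over $\ball_R$ of the norms of $f(x,\mu(x))$, $\sigma(x,\mu(x))$, $\nabla L$, $\nabla^2L$, and $\Lip_R$ is the Lipschitz constant in $x$ on $\ball_R$.
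The symbol $\bar\sigma_R$ is not defined in \cite{OY}.
We read it as a bound for $\nrm{\sigma}$ on $\ball_R$, and we take this bound and the Lipschitz constants to be uniform over the ball of actions.

\begin{crl}\label{crl:OY}
Under these hypotheses, the given policy $\mu$ satisfies \eqref{eqn:main} with $p=2$, some $\lambda>0$, and
\[
\rho=\sqrt{\bar\alpha_2/\bar\alpha_1}\;\alpha_3^{-1}(\Sigma).
\]
\end{crl}

\begin{proof}
Put $s:=\alpha_3^{-1}(\Sigma)$.
A supporting line of $\alpha_3(\sqrt{\cdot})$ at $s^2$ gives $\alpha_3(\nrm{x})-\Sigma\ge\bar\alpha_3(\nrm{x}^2-s^2)$ with $\bar\alpha_3>0$.
So \eqref{eqn:decay} holds with $\bar\Sigma=\bar\alpha_3s^2$, and \eqref{eqn:rho} gives the stated radius.

To verify \eqref{eqn:reg}, take $\xi$ with $\nrm{\xi}=\bar\alpha_1R$, and let $x$ minimize $L(x)-\xi^\top x$.
The minimum is at most $-\nrm{\xi}^2/(4\bar\alpha_2)$, whence $\nrm{\xi}/(4\bar\alpha_2)\le\nrm{x}\le R$.
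At this point $\nabla L=\xi^\top$ and $\nabla^2L\ge0$.
Therefore $\xi^\top f(x,\mu(x))\le-\bar\alpha_3\nrm{x}^2+\bar\Sigma$, and $\bar f^\mu_R\ge R/C$ for large $R$.
By concavity, $\alpha_4(R)\le CR^2$ for large $R$, so $\Lambda_R\le CR$.

By \eqref{eqn:bounds}, $b_R\ge\bar\alpha_1R$ and $\Lip_R(\nabla L)\ge\bar\alpha_1$.
The first two terms of $\Lambda_R$ now show that $\bar f^\mu_R/R$, $\Lip_R(f)$ and $\Lip_R(\nabla L)$ stay bounded as $R\to\infty$.
Together with \eqref{eqn:monotone}, this gives the first two lines of \eqref{eqn:reg}.
Finally, for $x,y\in\ball_R$ and $u=\mu(x)$, expanding the difference term by term gives
\[
\A^uL(y)-\A^uL(x)\le C\Lambda_R\nrm{x-y}.
\]
This is the third line.
\end{proof}

\begin{rem}
The radius in \cite{OY}, restated in \cite[Theorem~2]{OYM}, is at least $\sqrt2\,\rho$.
Corollary \ref{crl:OY} reaches every radius above $\rho$, in mean square, with a sampling bound that does not depend on the starting ball.
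The argument in \cite{OY} bounds the increment of the state within a sampling interval by the drift alone.
Our proof does not use that step, since the term $D$ accounts for the Brownian increment.
\end{rem}

\section{Generalizations and applications}\label{sec:gen}

Condition \eqref{eqn:lip} is uniform in $u$, so it excludes an unbounded additive control.
Controls that grow linearly with the state can nevertheless be handled.

\begin{crl}\label{crl:unbounded}
Let $p\ge2$, $\U=\R^m$, $\bar u>0$, and let $f,\sigma$ be Lipschitz on $\R^n\times\R^m$.
Restrict controls to $\nrm{U_t}\le\bar u\jb{X_t}$ in (i), and actions to $\nrm{u}\le\bar u\jb{x}$ in (ii).
Then each of (i), (ii) implies (iii) and (iv), with $\nrm{\mu(x)}\le\bar u\jb{x}$.
\end{crl}

\begin{proof}
The substitution $u=\jb{x}u'$, $u'\in\ball_{\bar u}$, gives a globally Lipschitz system.
Let $(\min_iP_i,\mu')$ be the pair constructed for it in Theorem \ref{thm:main}, and put $\mu(x):=\jb{x}\mu'(x)$.
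Then \eqref{eqn:decay} and the first two lines of \eqref{eqn:reg} hold for the original system.
If $\nrm{y-x}\le\jb{x}/2$, the third line follows from $\sup_i|P_i|_3<\infty$ as in \eqref{eqn:AF}.
Otherwise $w^p\le C\Delta$, and both of its terms are bounded by $Cw^p$ because $p\ge2$.
Part (A) now applies.
\end{proof}

The Lipschitz constants in Theorem \ref{thm:main}(B) cannot be allowed to grow.
Let $h\ge1$ be smooth, nondecreasing, unbounded and constant near $0$, with $r|h'(r)|+r^2|h''(r)|$ bounded.
Such functions can grow arbitrarily slowly.
Let $J$ be the rotation of $\R^2$ by a right angle, and consider
\begin{equation}\label{eqn:example}
\diff X_t=\big(h(\nrm{X_t})JX_t+X_t+2\nrm{X_t}U_t\big)\diff t+\diff W_t
\end{equation}
with $\U=\ball_1\subset\R^2$.
The Lipschitz constant of the drift on $\ball_R$ is $O(h(R))$, and \eqref{eqn:monotone} holds.
With $L=\nrm{x}^2$ and $u=-x/\nrm{x}$ (any $u$ at the origin), we have $\A^uL=-2\nrm{x}^2+2$.
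So (i) and (ii) hold with $p=2$.

\begin{prp}\label{prp:sharp}
For every $\delta>0$, every $x_0$, and every adapted control that is constant on each interval $[k\delta,(k+1)\delta)$, the solution of \eqref{eqn:example} tends to infinity with positive probability.
In particular, $\E{\nrm{X_t}}\to\infty$.
\end{prp}

\begin{proof}
For $x\ne0$ put
\[
F_u(x):=\log\nrm{x}+\frac{2u^\top Jx}{\nrm{x}\,h(\nrm{x})}.
\]
The first term contributes $1+2u^\top x/\nrm{x}$ to $\A^uF_u$.
The rotation applied to the second term contributes $-2u^\top x/\nrm{x}$.
The remaining terms are $O(1/h(\nrm{x}))$ at infinity.
Choose $R$ such that, for $\nrm{x}\ge R$ and all $u$,
\[
\A^uF_u\ge\tfrac12,\quad\nrm{\nabla F_u}\le1,\quad4/h\le\min\{1,\delta/4\}.
\]
In this region, a change of action lowers $F_u$ by at most $\delta/4$.

The noise is nondegenerate, so $\nrm{X_\delta}>e^3R$ with positive probability.
On this event, and until the state returns to $\ball_R$, It\^o's formula gives
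\[
\log\nrm{X_{\delta+t}}\ge\log R+2+t/4+N_t.
\]
Here $N$ is a continuous martingale, stopped at the return, with $N_0=0$ and quadratic variation at most $t$.
By the exponential martingale inequality, $N_t\ge-1-t/8$ for all $t$ with conditional probability at least $1-e^{-1/4}$.
In that case the state never returns, and it tends to infinity.
\end{proof}

The obstruction disappears if the holding time may depend on the sampled state.
The next theorem covers CLFs whose admissible actions vary from one compact set to another, the case raised in \cite[Section~IV]{OY}.
The only growth restriction on the coefficients is the monotone condition.

\begin{thm}\label{thm:local}
Let $p=2$.
Suppose that \eqref{eqn:monotone} holds for each $u\in\U$, with $K_0$ depending on $u$.
Let $L$ be continuous and satisfy \eqref{eqn:bounds}.
Suppose that for each $R$ there is a bounded set $\U_R\subseteq\U$ such that the condition of Definition \ref{dfn:clf} holds at the points of $\ball_R$ with $\U_R$ in place of $\U$.

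Then, for each $r>\rho$, there are a Markov policy $\mu$ and a Borel function $\bar\delta:\R^n\to(0,\infty)$, both taking finitely many values on bounded sets, such that
\[
\E{\nrm{X_t}^2}\le\frac{\bar\alpha_2}{\bar\alpha_1}e^{-\lambda t}\nrm{x_0}^2+r^2
\]
for all $t$, all $x_0$ and all schedules with $t_{k+1}-t_k\le\bar\delta(X_{t_k})$.
\end{thm}

\begin{proof}
All cutoff functions below are smooth with values in $[0,1]$.
By \eqref{eqn:bounds}, the right-hand side of \eqref{eqn:clf} is at most $\lambda(v-L(x))$.

\textbf{Local pieces.}
Fix $j\ge1$ and $\gamma_j>0$.
Let $\chi_j$ equal $1$ on $\ball_{j+1}$ and vanish outside $\ball_{j+2}$.
The system with coefficients $\chi_j^2f$, $\chi_j\sigma$ and actions in $\U_{j+2}$ is globally Lipschitz, and its generator is $\chi_j^2\A^u$.
Let $\Sop$ refer to this system.

Choose a smooth $g$, constant outside a compact set, with $g\le L-\gamma_j/2$ everywhere and $g\ge L-\gamma_j$ on $\ball_{j+1}$.
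Let $C_g$ bound $|\chi_j^2\A^ug|$ for $u\in\U_{j+2}$.
For large $\beta$,
\[
\beta g+C_g\le\phi_*:=\beta L+\lambda\chi_j^2(L-v).
\]
Since $\phi_*$ is continuous, there is a bounded Lipschitz $\phi$ with $\beta g+C_g\le\phi\le\phi_*$ everywhere and $\phi\ge\phi_*-\gamma_j$ on $\ball_{j+1}$.
For the modified system, $g$ is a subsolution and $L$ satisfies \eqref{eqn:cmp-visc}.
So $g\le\Sop\phi\le L$.
Claim \ref{clm:pieces} provides finitely many $\mathcal C^3$ functions $L_{ji}$ and actions $u_{ji}\in\U_{j+2}$ such that, on $\ball_{j+1}$,
\begin{equation}\label{eqn:local}
\begin{gathered}
\big|\min\nolimits_iL_{ji}-L\big|\le\gamma_j,\\
\A^{u_{ji}}L_{ji}\le\lambda(v-L)+2\gamma_j,
\end{gathered}
\end{equation}
the second inequality holding wherever $i$ attains the minimum.

\textbf{Gluing.}
Let $0<\eps\le1$, and consider the shells
\begin{align*}
S_j&:=\{j-1\le\nrm{x}\le j\},\\
S_j'&:=\{j-\tfrac32<\nrm{x}<j+\tfrac12\},\\
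S_j''&:=\{j-2<\nrm{x}<j+1\}.
\end{align*}
Let $\zeta_j$ equal $0$ on $S_j$ and $1$ outside $S_j'$.
Let $\vartheta_j$ equal $1$ on $S_j'$ and $0$ outside $S_j''$.
First choose $\eps_j\in(0,\eps]$ with $\eps_j|\A^u\zeta_j|\le\eps$ for $u\in\U_{j+2}$.
Then choose $\gamma_j<\frac12\min\{\eps_k:|k-j|\le1\}$ in the previous part.
Define
\[
P_{ji}:=\vartheta_j(L_{ji}+\eps_j\zeta_j)+(1-\vartheta_j)(1+\bar\alpha_0+\bar\alpha_2\nrm{x}^2).
\]

Let $x\in S_k$.
Then $\min_iP_{ki}(x)\le L(x)+\gamma_k$.
If $x\notin S_j''$, then $P_{ji}(x)\ge L(x)+1$.
If $x\in S_j''\setminus S_j'$, then $|k-j|\le1$, and
\[
P_{ji}(x)\ge L(x)+\eps_j-\gamma_j>L(x)+\gamma_k.
\]
So $P:=\min_{j,i}P_{ji}$ exists, $|P-L|\le\eps$, and the minimum at $x$ is attained only by pairs $(j,i)$ with $x\in S_j'$.
For such a pair, \eqref{eqn:local} gives
\[
(\A^{u_{ji}}+\lambda)P_{ji}(x)\le\lambda v+(2+\lambda)\eps.
\]
Assign to $x$ the first minimizing pair, and put $\mu(x):=u_{ji}$.

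\textbf{\SH analysis.}
Fix $(j,i)$, write $u=u_{ji}$, and put
\[
D_j(x,y):=\chi_j(y)\nrm{y-x}^2+(1-\chi_j(y))\jb{y}^2.
\]
The function $(\A^u+\lambda)P_{ji}$ is continuous, and by \eqref{eqn:monotone} it is at most $C\jb{y}^2$.
For $x\in S_j'$ and $\nrm{y-x}$ bounded away from zero, we have $\jb{y}^2\le CD_j(x,y)$.
Hence there are $C_1,C_2>0$, depending on $j,i,\eps$, such that for all $x$ assigned to $(j,i)$ and all $y$,
\begin{align*}
(\A^u+\lambda)P_{ji}(y)&\le\lambda v+(3+\lambda)\eps+C_1D_j(x,y),\\
(\A^u+\lambda)D_j(x,y)&\le C_2(1+D_j(x,y)).
\end{align*}
The second line again uses \eqref{eqn:monotone}.
For these $x$, put $\bar\delta(x):=\min\{1,\eps/C_1\}/(2C_2)$.

On $[t_k,t_{k+1})$, with $x=X_{t_k}$ assigned to $(j,i)$, let
\[
Z_t:=P_{ji}(X_t)+2C_1\big(\bar\delta(x)-(t-t_k)\big)D_j(x,X_t).
\]
Then $Z_t\ge P(X_t)$, with equality at the sampling instants.
Between the instants, its drift satisfies $b_t+\lambda Z_t\le\lambda v+(4+\lambda)\eps$.
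The supermartingale argument of Theorem \ref{thm:main}(A) excludes explosion and gives
\[
\bar\alpha_1\E{\nrm{X_t}^2}\le\bar\alpha_2e^{-\lambda t}\nrm{x_0}^2+v+(2+4/\lambda)\eps.
\]
It remains to take $\eps$ small.
\end{proof}

The schedule $t_{k+1}=t_k+\bar\delta(X_{t_k})$ is admissible, because $\bar\delta$ is bounded away from zero on bounded sets.
It needs no measurements between the sampling instants.

As an application, consider the nonholonomic integrator $f(x,u)=(u_1,u_2,x_1u_2-x_2u_1)^\top$, which was studied under bounded noise in \cite{OYM}.
Take $\U=\R^2$ and Brownian noise with any constant matrix $\sigma$.
With $z=(x_1,x_2)^\top$, the CLF used in \cite{OYM} is $L=\min_{\nrm{\theta}=1}L_\theta$, where
\[
L_\theta(x):=\nrm{z}^2+2x_3^2-2x_3\theta^\top z.
\]
Each $L_\theta$ is a quadratic form between $\nrm{x}^2/3$ and $3\nrm{x}^2$.
Hence $\A^uL_\theta\le q^\top u+3\nrm{\sigma}^2$, with
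\[
q:=2(z-x_3\theta)+2(2x_3-\theta^\top z)Jz.
\]
Let $\theta$ attain the minimum.
If $z\ne0$, then $q=0$ would require both $\nrm{z}=|x_3|$ and $\nrm{z}=2|x_3|$.
If $z=0$, then $q=-2x_3\theta$.
So $\nrm{q}$ is bounded away from zero on compact sets that avoid the origin.

Given any $\bar\alpha_3>0$, take $u=0$ where $\bar\alpha_3\nrm{x}^2\le1$, and a large multiple of $-q$ elsewhere in $\ball_R$.
As in Remark \ref{rem:pair-clf}, the hypotheses of Theorem \ref{thm:local} then hold with $\bar\alpha_0=0$ and $\bar\Sigma=1+3\nrm{\sigma}^2$.
Since $\bar\alpha_3$ is arbitrary, state-dependent sampling stabilizes this system in mean square up to any prescribed positive radius.

\end{document}
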